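\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[centering,textwidth=15cm,textheight=22cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Mcut}{\textsc{MultC}}
\newcommand{\MC}{\textsc{MultiCut}}
\newcommand{\mypar}[1]{\paragraph{#1.}}

\title{On the Multicut Dominant of Graphs\\ Excluding a 3-Apex Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multicut of a graph is an edge set that separates prescribed pairs of terminals. Finding a minimum multicut is NP-hard for three terminals, but takes polynomial time for any fixed number of terminals on a fixed surface.

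We determine the minor-closed graph classes on which the unweighted problem with a fixed number of terminals is hard. If the class contains every graph that becomes planar after deleting three nodes, the problem is NP-hard. On every other minor-closed class, including the $K_7$-minor-free graphs, we solve it in time $n^{O(\log n)}$. For $k$ terminals and integer weights of sum $W$, the running time is $k^k n^{O(\sqrt k\log W)}$. This gives quasi-polynomial optimization and separation over the multicut dominant to any inverse polynomial precision. The size of the weights matters: on planar graphs with two additional nodes, the three-terminal problem is NP-hard for weights in binary, and the dominant has extension complexity $2^{n^{\Omega(1)}}$.
\end{abstract}

\section{Introduction}

Many cut problems are hard in general and tractable on planar graphs. A central example is the \emph{minimum multicut problem} \MC. Its input is a graph $G=(V,E)$ on $n$ nodes, edge weights $c\geq0$, and a set $S\subseteq\binom V2$ of terminal pairs. The task is to find a cheapest \emph{multicut}, that is, an edge set whose deletion disconnects every pair in $S$. We write $k$ for the number of terminals. If every two terminals form a pair, this is the \emph{multiway cut problem}.

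Dahlhaus et al.~\cite{DJPSY} proved that multiway cut is NP-hard for $k=3$ and polynomial on planar graphs for fixed $k$. Klein and Marx~\cite{KM} reduced the exponent to $O(\sqrt k)$, which is optimal under the Exponential Time Hypothesis, even for unit weights~\cite{Marx,FHLM}. Colin de Verdi\`ere~\cite{CdV} obtained the same exponent for \MC\ on every fixed surface.

On the polyhedral side, Chimani, Juhnke-Kubitzke and Nover~\cite{CJN} studied the \emph{multicut dominant} $\Mcut(G,S)$. They described its behavior under deletion and contraction of edges, and found facets supported on stars, trees and cycles. These three families have integer coefficients smaller than $n$. They also gave separation routines for trees and asked about separation in arbitrary graphs. Testing an inequality $c^\T x\geq\beta$ for validity is an instance of \MC\ with weights $c$. This suggests the following question: on which minor-closed classes can one handle \emph{all} inequalities with small coefficients?

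Call a graph \emph{$j$-apex} if deleting at most $j$ nodes makes it planar. H\"orsch and Marx~\cite{HM} point out that, by~\cite{DJPSY}, three terminals are already hard on $3$-apex graphs. We show that for small weights this is the only obstruction.

\mypar{Our Contribution}
Our main result is a deterministic exact algorithm.

\begin{thm}\label{thm:main}
Fix a $3$-apex graph $H$. Given an $H$-minor-free graph on $n$ nodes, a set of terminal pairs on $k$ terminals, and positive integer edge weights of sum at most $W$, where $W\geq2$, a minimum multicut can be found in time
\[
k^k\, n^{O(\sqrt k\log W)}.
\]
For multiway cut, the factor $k^k$ can be omitted. The constant in the exponent depends only on $H$.
\end{thm}

\begin{cor}\label{cor:dichotomy}
Let $\mathcal G$ be a minor-closed class and fix $k\geq3$. If $\mathcal G$ contains all $3$-apex graphs, then unweighted \MC\ with at most $k$ terminals is NP-hard on $\mathcal G$. Otherwise, it can be solved on $\mathcal G$ in time $n^{O(\log n)}$.
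\end{cor}

The graph $K_7$ is $3$-apex, and no $3$-apex graph has a $K_8$ minor. Thus the unweighted problem is quasi-polynomial on $K_7$-minor-free graphs and NP-hard on $K_8$-minor-free graphs. Even for three terminals in $K_6$-minor-free graphs, the best published bound we know is the $2^{O(\sqrt n)}$ that follows from treewidth. By the planar lower bound, the factor $\sqrt k$ in Theorem~\ref{thm:main} has the expected order. On a fixed surface, the algorithm of~\cite{CdV} remains faster.

The dependence on $W$ cannot be removed unless $\mathrm P=\mathrm{NP}$. We show that the three-terminal problem with weights in binary is NP-hard on $2$-apex graphs, which are $K_7$-minor-free. By Theorem~\ref{thm:main}, it is not strongly NP-hard there unless all of NP can be solved in quasi-polynomial time.

Sections~\ref{sec:basic}--\ref{sec:forests} prove a statement about arbitrary graphs, Theorem~\ref{thm:forest}. Roughly, after deleting \emph{any two nodes}, there is a forest rooted at the terminals such that an optimal solution can be described along each root path by $O(\log n\log W)$ bits. Section~\ref{sec:decomp} combines these forests with an excluded minor to build a tree decomposition. Its bags may be large, but the solution on each bag has a short description. Section~\ref{sec:alg} derives Theorem~\ref{thm:main} and the algorithms for the dominant. The lower bounds are in Section~\ref{sec:hard}.

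\mypar{Related Techniques}
Lemma~\ref{lem:ball} is a region-growing argument in the style of~\cite{LR,GVY}, and Lemma~\ref{lem:list} dualizes an adversary as is done for oblivious routing~\cite{AC}. The first step of Lemma~\ref{lem:far} is the isolation lemma of~\cite{DJPSY}. Lemma~\ref{lem:surface} extends a construction of Eppstein~\cite{Epp} to several roots. Separators made of $O(\sqrt k)$ guessed paths were used in planar graphs by Marx and Pilipczuk~\cite{MP}, and our dynamic program follows~\cite{ACP}. The passage from approximation to separation is as in~\cite{CV}. For excluded minors we rely on the structure theorem of Dvo\v r\'ak and Thomas~\cite{DT}.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite and simple, logarithms are to base $2$, and $[k]=\{1,\dots,k\}$. For disjoint node sets $X,Y$, let $c(X,Y)$ be the weight of the edges between them. We write $\delta(X)$ for the set of edges leaving $X$, and $N(X)$ for the set of neighbors of $X$ outside $X$.

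In a rooted forest, an \emph{upward path} leads from a node to itself or to one of its ancestors. It is a \emph{root path} if it ends at a root. We use two standard facts about tree decompositions: the bags meeting a connected subgraph form a subtree, and every clique lies in a bag.

\mypar{The Multicut Dominant}
With $x^\delta$ denoting the incidence vector of $\delta\subseteq E$,
\[
\Mcut(G,S)=\mathrm{conv}\{x^\delta:\delta\text{ is a multicut}\}+\R^E_{\geq0}.
\]
The \emph{extension complexity} of a polyhedron is the least number of facets of a polyhedron that projects onto it.

\mypar{Labelings}
Let $T$ be the set of terminals. A \emph{labeling} is a map $\ell\colon V\to[k]$. It \emph{cuts} the edges whose ends have different labels, and its \emph{cost} is their total weight. A node set is \emph{monochromatic} if $\ell$ is constant on it.

Call $\tau\colon T\to[k]$ \emph{proper} if $\tau(s)\neq\tau(t)$ for all $\{s,t\}\in S$. The edges cut by an extension of a proper $\tau$ form a multicut. Conversely, labeling the components left by a multicut shows that every multicut contains one of this form. It therefore suffices to find a cheapest extension of each of the at most $k^k$ proper maps. For multiway cut, one injective map suffices.

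An extension $\ell$ of $\tau$ is \emph{canonical} if it has minimum cost and, subject to this, minimizes $\sum_v\ell(v)$.

\mypar{Excluded Minors}
A \emph{vortex} is a graph with distinct \emph{boundary nodes} $v_1,\dots,v_m$ and a path decomposition $B_1,\dots,B_m$ such that $v_i\in B_i$. Its \emph{depth} is $\max_i|B_i|$. A graph is \emph{almost embedded} in a surface if it is the union of an embedded graph $G_0$ and pairwise disjoint vortices, subject to two conditions. Each vortex meets $G_0$ exactly in its boundary nodes. Moreover, there are disjoint closed disks, one for each vortex, that meet the drawing of $G_0$ exactly in these nodes, which lie on the boundary of the disk in the given order.

\begin{prop}[{\cite[Theorem 12 and the remark following it]{DT}}]\label{prop:DT}
For every $3$-apex graph $H$ there is a constant $\eta$ with the following property. Given an $H$-minor-free graph $G$, one can find in polynomial time a tree decomposition with bags $X_t$, graphs $G_t\supseteq G[X_t]$ on $X_t$, and sets $A_t\subseteq X_t$ of size at most $\eta$, such that:
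\begin{enumerate}[(i)]
\item the intersection of $X_t$ with any adjacent bag is a clique of $G_t$;
\item $G_t-A_t$ is almost embedded in a surface of Euler genus at most $\eta$, with at most $\eta$ vortices of depth at most $\eta$;
\item at most two nodes of $A_t$ have a neighbor in $G_t$ that lies neither in $A_t$ nor in a vortex.
\end{enumerate}
\end{prop}

The nodes in (iii) are called \emph{major}. In~\cite{DT} the result is phrased in terms of clique-sums; see also~\cite[Theorem 16]{DK}. By (ii), the clique number of $G_t$ is bounded in terms of $\eta$. By (i), the neighborhood of each component of $G-X_t$ is a clique of $G_t$.

\section{Basic Properties}\label{sec:basic}

In Sections~\ref{sec:basic}--\ref{sec:decomp}, the graph $G$ is connected, $n\geq2$, $T\neq\emptyset$, and the weights are positive integers. It is convenient to set $W=2c(E)$ in these sections, so that $W\geq n$.

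A \emph{network} $(D,u,R)$ consists of a digraph $D$, positive integer arc capacities $u$ of sum at most $W$, and a set $R$ of \emph{roots}. Let $\delta^-(X)$ be the set of arcs entering $X$.

\begin{defi}
A length function $h\in[0,1]^{E(D)}$ is \emph{$\kappa$-sparse} if
\[
\sum_{(x,y)\in E(D):\ y\in X}u_{xy}h_{xy}\ \leq\ \kappa\,u(\delta^-(X))
\qquad\text{for all }X\subseteq V(D)\setminus R.
\]
\end{defi}

Obtain $\vec G$ from $G$ by replacing every edge by two opposite arcs of the same weight.

\begin{obs}\label{obs:sparse}
The incidence vector of the arcs cut by a canonical labeling is $2$-sparse in $(\vec G,c,T)$.
\end{obs}
\begin{proof}
Let $X\subseteq V\setminus T$. Giving all of $X$ one label does not decrease the cost. Hence the cut edges with an end in $X$ weigh at most $c(\delta(X))$. Each of them yields at most two arcs with head in $X$.
\end{proof}

Sparse length functions have logarithmic radius.

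\begin{lem}\label{lem:ball}
Let $h$ be $\kappa$-sparse in a network in which every node is reachable from $R$. Then every node has $h$-distance at most $1+\kappa\log W$ from $R$.
\end{lem}
\begin{proof}
Let $d(x)$ be the distance from $R$ to $x$. For $r\geq0$, put
\[
X_r=\{x:d(x)>r\},\qquad g(r)=u(\delta^-(X_r)),\qquad \Phi(r)=\int_r^\infty g(s)\,ds.
\]
An arc $(x,y)$ enters $X_s$ exactly when $d(x)\leq s<d(y)$. These values of $s$ form an interval of length at most $h_{xy}$, and one of them can be at least $r$ only if $y\in X_r$. Thus $\Phi(0)\leq W$, and sparsity gives $\Phi(r)\leq\kappa g(r)$. The function $\Phi$ is continuous and has derivative $-g$ at all but finitely many points. It follows that $\Phi(r)\leq We^{-r/\kappa}$.

Suppose that $d(v)\geq1$. By reachability and integrality, $g\geq1$ on $[0,d(v))$. Therefore $\Phi(d(v)-1)\geq1$, which gives $d(v)\leq1+\kappa\ln W$.
\end{proof}

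Next we show that short paths can be listed without knowing the length function.

\begin{lem}\label{lem:list}
Let $(D,u,R)$ be a network, let $D'\subseteq D$, and let $v$ be reachable from $R$ in $D'$. Define
\[
\omega(v)=\max\{\,\text{$h$-distance from $R$ to $v$ in $D'$}\ :\ h\text{ is $2$-sparse in }(D,u,R)\}.
\]
In polynomial time, one can compute $\omega(v)$ and a list of at most $|E(D)|+1$ paths from $R$ to $v$ in $D'$ such that, for every $2$-sparse $h$, some listed path has $h$-length at most $\omega(v)$.
\end{lem}
\begin{proof}
We may assume $v\notin R$. By the max-flow min-cut theorem, $h\in[0,1]^{E(D)}$ is $2$-sparse if and only if there is a flow from $R$, with capacities $2u$, that delivers $\sum_xu_{xy}h_{xy}$ to each node $y\notin R$. So the $2$-sparse functions form a polytope $\mathcal H$ that is the projection of an explicit linear system of polynomial size.

Let $\mathcal F\subseteq[0,1]^{E(D)}$ be the polytope of unit flows from $R$ to $v$ that use only arcs of $D'$ and no arc with head in $R$. The minimax theorem gives
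\[
\omega(v)=\max_{h\in\mathcal H}\min_{f\in\mathcal F}h^\T f
=\min_{f\in\mathcal F}\max_{h\in\mathcal H}h^\T f.
\]
Replacing the last maximum by its dual yields one linear program of polynomial size. Solve it, and decompose the optimal flow $f$ into at most $|E(D)|$ paths and cycles. For every $h\in\mathcal H$, the weighted average length of these paths is at most $h^\T f\leq\omega(v)$.
\end{proof}

\section{Paths Avoiding Two Nodes}\label{sec:two}

Throughout this section we fix distinct nodes $a,b$. They will later be the major nodes of a bag. We look for paths to the terminals that avoid $a$ and $b$ and along which the label rarely changes.

Apply Lemma~\ref{lem:list} to $(\vec G,c,T)$ with $D'=\vec G-\{a,b\}$. Call a node $v\notin\{a,b\}$ \emph{near} if it is reachable from $T$ in $D'$ and
\[
\omega(v)\leq1+6\lceil\log W\rceil,
\]
and \emph{far} otherwise. Let $Z$ and $U$ be the sets of near and far nodes, respectively. Both are computable in polynomial time, and $U$ contains no terminal.

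\begin{lem}\label{lem:near}
Let $\ell$ be canonical. For every near node, one of its listed paths has $O(\log W)$ cut edges. Every far node has label $\ell(a)$ or $\ell(b)$.
\end{lem}
\begin{proof}
The first statement follows from Observation~\ref{obs:sparse} and Lemma~\ref{lem:list}.

Let $C$ be the set of nodes whose label is neither $\ell(a)$ nor $\ell(b)$, and let $X\subseteq C\setminus T$. All edges between $X$ and $V\setminus C$ are cut. If we give all of $X$ the better of the labels $\ell(a)$ and $\ell(b)$, we save at least half of their weight. Only edges between $X$ and $C\setminus X$ can become newly cut. By optimality, $c(X,V\setminus C)\leq2c(X,C\setminus X)$, and hence
\begin{equation}\label{eq:inside}
c(\delta(X))\leq3\,c(X,C\setminus X)\qquad\text{for all }X\subseteq C\setminus T.
\end{equation}
Since $G$ is connected, \eqref{eq:inside} shows that every component of $G[C]$ contains a terminal.

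Now let $h$ be \emph{any} $2$-sparse function in $(\vec G,c,T)$. By~\eqref{eq:inside}, its restriction is $6$-sparse in $(\vec G[C],c,T\cap C)$. By Lemma~\ref{lem:ball}, each $v\in C$ has $h$-distance at most $1+6\log W$ from $T$ within $\vec G[C]\subseteq D'$. As $h$ was arbitrary, $v$ is near.
\end{proof}

Only two labels occur on $U$. This allows us to pass to a residual network and apply Section~\ref{sec:basic} a second time. It is the step that fails for three nodes.

\begin{lem}\label{lem:far}
In polynomial time, one can compute a partition $U\cup\{a\}=K_a\cup K_b\cup U_0$ and, for each $v\in U_0$, a list of $O(n^2)$ paths from $Z$ to $v$ in $G-\{a,b\}$, with the following properties. For every canonical $\ell$ with $\ell(a)>\ell(b)$,
\begin{enumerate}[(i)]
\item $K_a$ and $K_b$ are monochromatic, and
\item each $v\in U_0$ has a listed path with $O(\log W)$ cut edges.
\end{enumerate}
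\end{lem}
\begin{proof}
Take an integral maximum flow $f$ from $a$ to $Z\cup\{b\}$ in $G$, written so that $f_{yx}=-f_{xy}$. The residual capacities $u_{xy}=c_{xy}-f_{xy}$ are nonnegative integers of sum $W$. Call an arc \emph{positive} if $u_{xy}>0$, and write $u(X\to Y)$ for the residual capacity from $X$ to $Y$. If $Y\subseteq U$ and $P,Q$ partition $V\setminus Y$, flow conservation gives
\begin{equation}\label{eq:conservation}
c(Y,P)-c(Y,Q)=u(P\to Y)-u(Y\to Q).
\end{equation}

Let $K_a$ be the set of nodes reachable from $a$ along positive arcs. As $f$ is maximum, $K_a\subseteq U\cup\{a\}$. Let $U_0$ consist of the nodes of $U\setminus K_a$ that are reachable from $Z$ along positive arcs with heads in $U\setminus K_a$. Put $K_b=U\setminus(K_a\cup U_0)$. Then no positive arc leaves $K_a$, and every positive arc entering $K_b$ has tail $b$.

Let $D_0$ be the digraph on $Z\cup U_0$ formed by the positive arcs with head in $U_0$. The lists are obtained from Lemma~\ref{lem:list}, applied to $(D_0,u,Z)$ with $D'=D_0$.

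Now let $\ell$ be as in the statement. Let $L_a$ and $L_b$ be the sets of nodes with labels $\ell(a)$ and $\ell(b)$. By Lemma~\ref{lem:near}, $U\subseteq L_a\cup L_b$.

Suppose that $Y=K_a\setminus L_a$ is nonempty, and put $Q=V\setminus(L_a\cup Y)$. Giving $Y$ the label $\ell(a)$ saves at least
\[
c(Y,L_a)-c(Y,Q)=u(L_a\to Y)-u(Y\to Q).
\]
The first term on the right is positive, because $Y$ is reachable from $a$ within $K_a$. The second vanishes, because $Q\cap K_a=\emptyset$. This contradicts optimality, so $K_a\subseteq L_a$.

Next, let $X\subseteq U$ and suppose that $Y=X\cap L_a$ is nonempty. Giving $Y$ the label $\ell(b)$ decreases the sum of the labels, so it must strictly increase the cost. The increase is at most $c(Y,P)-c(Y,L_b)$, where $P=V\setminus(L_b\cup Y)=V\setminus(L_b\cup X)$. By~\eqref{eq:conservation},
\begin{equation}\label{eq:residual}
u(Y\to L_b)<u\bigl(V\setminus(L_b\cup X)\to Y\bigr).
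\end{equation}
For $X=K_b$, the right-hand side would be zero. Hence $K_b\subseteq L_b$, which proves~(i).

Let $h$ be the incidence vector of the arcs of $D_0$ from $U_0\cap L_a$ to $L_b$. We claim that $h$ is $2$-sparse in $(D_0,u,Z)$. Let $X\subseteq U_0$ and $Y=X\cap L_a$. An arc with head in $X$ and $h$-value $1$ either enters $X$ or leads from $Y$ to $L_b$. A positive arc counted on the right of~\eqref{eq:residual} has its tail neither in $K_a$ nor in $K_b\cup\{b\}\subseteq L_b$. It is therefore an arc of $D_0$ entering $X$. Thus $u(Y\to L_b)\leq u(\delta^-_{D_0}(X))$, which also holds if $Y=\emptyset$. The claim follows.

By Lemmas~\ref{lem:ball} and~\ref{lem:list}, each $v\in U_0$ has a listed path of $h$-length at most $1+2\log W$. After its first node, this path stays in $U_0$. There, changes from $\ell(a)$ to $\ell(b)$ alternate with changes back, and $h$ counts the former. This proves~(ii).
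\end{proof}

\section{Constructing Forests from Paths}\label{sec:forests}

The paths found so far may intersect in arbitrary ways. We now merge them into a forest while keeping their descriptions short.

A \emph{route} is a sequence of paths, called its \emph{segments}, such that the last node of each segment is adjacent to the first node of the next, and the last segment ends at a terminal. Different segments may share nodes.

\begin{lem}\label{lem:merge}
Consider at most $n$ routes in $G$ with at most $d$ segments each. There is a rooted forest in $G$ whose nodes are the nodes of these routes, whose roots are terminals, and in which every root path splits into at most $2d+3\log n$ subpaths of segments.
\end{lem}
\begin{proof}
In each step we choose a route and delete its first remaining segment $\sigma$. A node is \emph{alive} as long as it is a terminal or lies on a remaining segment. When a node of $\sigma$ dies, its successor on the route becomes its parent. This successor is either still alive or comes later on $\sigma$. So when all segments have been deleted, we have a forest rooted at terminals.

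Initially, place a token on every node of the routes. When the node of a token dies, the token makes one \emph{move}: it follows parents to the first node that is alive. The nodes it leaves in this move form a subpath of $\sigma$. We choose the steps so that every token makes few moves.

Let $m_P$ be the number of remaining segments of the route $P$, and let $j_v$ be the number of moves made so far by the token that started at $v$. Put
\[
\Phi=\sum_{P:\,m_P>0}2^{m_P},\qquad \Psi=\sum_v2^{j_v}.
\]
For a route with $m_P>0$, let $\varphi_P=2^{m_P}/\Phi$. Let $\psi_P$ be the fraction of $\Psi$ contributed by the tokens that would move if $P$ were chosen. Choosing $P$ moves a token only if all remaining segments through its node belong to $P$. Hence $\sum_P\psi_P\leq1=\sum_P\varphi_P$, and we can choose $P$ with $\psi_P\leq\varphi_P$.

This step multiplies $\Psi$ by at most $1+\varphi_P\leq e^{\varphi_P}$, and it multiplies $\Phi$ by at most $1-\varphi_P/2\leq e^{-\varphi_P/2}$. So $\Psi\Phi^2$ never exceeds its initial value, which is at most $n^34^d$. Before the last step we have $\Phi=2$, and the last step at most doubles $\Psi$. At the end, therefore, $j_v\leq2d+3\log n-1$ for all $v$. The root accounts for one further subpath.
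\end{proof}

We summarize what we have shown for arbitrary graphs.

\begin{thm}\label{thm:forest}
Given $G$, $c$ and $T$, one can compute in polynomial time a family $\mathcal P$ of $n^{O(1)}$ node sets, including all singletons, with the following property. For every canonical labeling and any distinct nodes $a,b$, there is a possibly empty forest $F$ in $G-\{a,b\}$, rooted at terminals, such that
\begin{enumerate}[(i)]
\item $V\setminus V(F)$ is covered by three monochromatic members of $\mathcal P$, and
\item the node set of every upward path of $F$ is a union of $O(\log W)$ monochromatic members of $\mathcal P$.
\end{enumerate}
\end{thm}
\begin{proof}
Carry out Section~\ref{sec:two} for all ordered pairs $(a,b)$. Let $\mathcal P$ consist of the singletons, all the sets $U$, $K_a$, $K_b$, and the node sets of all subpaths of listed paths.

Given $\ell$, $a$ and $b$, we may assume $\ell(a)\geq\ell(b)$. Reverse the paths provided by Lemma~\ref{lem:near} and split them at their cut edges. This gives every near node a route in $G-\{a,b\}$ with $O(\log W)$ monochromatic segments. If $\ell(a)=\ell(b)$, the other nodes are covered by the monochromatic sets $U$, $\{a\}$ and $\{b\}$.

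If $\ell(a)>\ell(b)$, every node of $U_0$ has such a route too: follow the path from Lemma~\ref{lem:far} backwards to a near node and continue with the route of that node. The other nodes are covered by $K_a$, $K_b$ and $\{b\}$.

In both cases, apply Lemma~\ref{lem:merge} and recall that $n\leq W$.
\end{proof}

\section{Tree Decompositions}\label{sec:decomp}

We now bring in the excluded minor. The constants in this section depend on $H$.

\begin{thm}\label{thm:decomp}
Fix a $3$-apex graph $H$, and let $G$ be $H$-minor-free. One can compute in polynomial time a family $\mathcal Q$ of $n^{O(1)}$ node sets with the following property. For every canonical labeling, $G$ has a tree decomposition in which each bag is a union of $O(\sqrt k\log W)$ monochromatic members of $\mathcal Q$.
\end{thm}

The proof needs one lemma on embedded graphs.

\begin{lem}\label{lem:surface}
Fix $g$. Let $\Gamma$ be a graph embedded in a surface of Euler genus $g$, with a rooted spanning forest that has $s$ roots. Then $\Gamma$ has a tree decomposition in which every bag is the node set of a union of $O(\sqrt s)$ root paths.
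\end{lem}
\begin{proof}
If $\Gamma$ is empty, take one empty bag. Otherwise, extend $\Gamma$ to a triangulation by adding nodes and edges, and attach the new nodes to the forest one by one as leaves. Deleting the new nodes from a root path leaves a root path of the original forest. So we may assume that $\Gamma$ is a triangulation.

Let $\Gamma^*$ be the subgraph of the dual that contains all triangles as nodes and the duals of all non-forest edges. It is connected, since a forest does not separate the surface. Euler's formula gives $|E(\Gamma^*)|-|V(\Gamma^*)|=s+g-2$. Repeatedly deleting nodes of degree one and suppressing nodes of degree two preserves this difference. It leaves a single node or a multigraph of minimum degree at least three, which then has at most $2(s+g)$ nodes. Graphs of fixed genus on $p$ nodes have treewidth $O(\sqrt p)$~\cite{AST}. Undoing the reductions shows that $\Gamma^*$ has a tree decomposition with bags of size $O(\sqrt s)$.

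In each bag, replace every triangle by the root paths of its three corners. Then every edge of $\Gamma$ lies in a bag. A node $x$ lies in a new bag exactly when the old bag contains a triangle with a corner in the subtree rooted at $x$. The boundary of a thin neighborhood of this subtree is a closed curve that visits exactly these triangles. The only forest edge it can cross is the edge from $x$ to its parent, and it crosses that edge once. Hence these triangles induce a connected subgraph of $\Gamma^*$, and the bags containing $x$ form a subtree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Take the decomposition from Proposition~\ref{prop:DT} and the family $\mathcal P$ from Theorem~\ref{thm:forest}. Let $\mathcal Q$ consist of all sets $P\cap X_t$ with $P\in\mathcal P$. Fix a canonical labeling. It suffices to decompose each $G_t$ as required. Indeed, for adjacent $t,t'$, the clique $X_t\cap X_{t'}$ lies in a bag of both decompositions, and joining these bags gives a tree decomposition of $G$.

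Fix $t$, and let $G_0$ be the embedded part of $G_t-A_t$. Choose distinct nodes $a,b$ such that $\{a,b\}$ contains the major nodes. Let $F$ be the forest from Theorem~\ref{thm:forest}, and let $K$ be the union of the three sets in part~(i) of that theorem.

We build an embedded graph $\Gamma$, starting with the subgraph of $G_0$ induced by its nodes in $F$. For each vortex with boundary $v_1,\dots,v_m$ and bags $B_1,\dots,B_m$, add a path $p_1\cdots p_m$ of new nodes, a new \emph{hub} adjacent to all $p_i$, and the edges $p_iv_i$ for $v_i\in V(F)$. All of this can be drawn in the disk of the vortex.

Next we define a rooted spanning forest $F'$ of $\Gamma$. The hubs are roots. The parent of $p_i$ is its hub, and the parent of a boundary node $v_i$ is $p_i$. For any other node $v$ of $\Gamma$, the parent is its first proper ancestor $v'$ in $F$ that lies in $X_t$. If there is no such ancestor, $v$ is a root.

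We check that $vv'$ is an edge of $\Gamma$. The two nodes are adjacent in $G$ or are neighbors of the same component of $G-X_t$, so they are adjacent in $G_t$. The node $v$ lies neither in $A_t$ nor in a vortex, and $v'$ is not major because $F$ avoids $a$ and $b$. Hence $v'\notin A_t$, and $vv'$ is an edge of $G_0$ with both ends in $F$.

A root of $F'$ is a hub, a terminal, or a neighbor of a component of $G-X_t$ that contains a terminal. There are at most $k$ such components, and their neighborhoods are cliques of $G_t$. So $F'$ has $O(k)$ roots. Moreover, a root path of $F'$ consists of at most one hub, at most one node $p_i$, and possibly the intersection of $X_t$ with an upward path of $F$.

Apply Lemma~\ref{lem:surface} to $\Gamma$ and $F'$, and replace each bag $Y$ by
\[
(Y\cap X_t)\ \cup\ \bigcup_{p_i\in Y}B_i\ \cup\ A_t\ \cup\ (K\cap X_t),
\]
where the union in the middle ranges over all vortices. By Theorem~\ref{thm:forest}, this set is a union of $O(\sqrt k\log W)$ monochromatic members of $\mathcal Q$. Here the nodes of $A_t$ and of the $B_i$ are taken as singletons.

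It remains to check that these sets form a tree decomposition of $G_t$. The nodes of $A_t\cup(K\cap X_t)$ lie in all of them. For any other $x\in X_t$, put
\[
I(x)=(\{x\}\cap V(G_0))\cup\{p_i:x\in B_i\}.
\]
Since $x\in V(F)$, this is a nonempty connected set in $\Gamma$. The node $x$ lies in a new bag exactly when the old bag meets $I(x)$, so these bags form a subtree. If $xy$ is an edge of $G_t$ between two such nodes, then $xy$ is an edge of $\Gamma$, or $I(x)$ and $I(y)$ share a node $p_i$. In both cases, some bag contains $x$ and $y$.
\end{proof}

\section{Optimization and Separation}\label{sec:alg}

The decomposition in Theorem~\ref{thm:decomp} depends on the unknown solution. The algorithm therefore considers all possible bags together with their labels.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat the components of $G$ separately, so we may adopt the assumptions of Section~\ref{sec:basic}. Fix a proper map $\tau$. Compute $\mathcal Q$, and let $r=O(\sqrt k\log W)$ be the bound from Theorem~\ref{thm:decomp}.

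A \emph{candidate} is a map $\lambda\colon X\to[k]$ that agrees with $\tau$ on $X\cap T$, where $X$ is a union of at most $r$ members of $\mathcal Q$ on each of which $\lambda$ is constant. The empty map is a candidate. There are at most $(k|\mathcal Q|+1)^r=n^{O(r)}$ candidates.

Let $\lambda$ be a candidate with domain $X$, and let $Q$ be the node set of a component of $G-X$. A candidate $\lambda'$ with domain $X'$ is \emph{admissible} for $(\lambda,Q)$ if $X'$ contains $N(Q)$ and meets $Q$, and $\lambda'$ agrees with $\lambda$ on $N(Q)$. Let $c(\lambda',Q)$ be the weight of the edges inside $X'$ that meet $Q$ and are cut by $\lambda'$. Define
\[
\mathrm{val}(\lambda,Q)=\min_{\lambda'\text{ admissible}}
\Bigl(c(\lambda',Q)+\sum_{Q'}\mathrm{val}(\lambda',Q')\Bigr),
\]
where $Q'$ ranges over the components of $G[Q\setminus X']$ and an empty minimum is $\infty$. Each $Q'$ is smaller than $Q$, and it is a component of $G-X'$ because $N(Q)\subseteq X'$. So all values can be computed in time $n^{O(r)}$.

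Every edge meeting $Q$ either lies inside $X'$ or meets exactly one $Q'$. By induction, a finite value $\mathrm{val}(\lambda,Q)$ is thus the cost, on the edges meeting $Q$, of a labeling of $Q\cup N(Q)$ that agrees with $\lambda$ on $N(Q)$ and with $\tau$ on the terminals. In particular, if $\mathrm{val}(\emptyset,V)$ is finite, backtracking yields an extension of $\tau$ of this cost.

Conversely, let $\ell$ be a canonical extension of $\tau$, and consider its decomposition from Theorem~\ref{thm:decomp}. The restriction of $\ell$ to any bag is a candidate. Let $X$ be a bag and $Q$ a component of $G-X$. Among the bags meeting $Q$, the one closest to $X$ contains $N(Q)$, so it provides an admissible candidate. For $X=\emptyset$ and $Q=V$, any nonempty bag does. By induction, $\mathrm{val}(\ell|_X,Q)$ is at most the cost of $\ell$ on the edges meeting $Q$. Hence $\mathrm{val}(\emptyset,V)$ is the minimum cost of an extension of $\tau$.

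Finally, we try all proper maps $\tau$, or a single one in the case of multiway cut.
\end{proof}

Rounding and the ellipsoid method turn this into a statement about the whole dominant.

\begin{cor}\label{cor:sep}
Fix a $3$-apex graph $H$. Let $G$ be $H$-minor-free and let $0<\varepsilon\leq1$ be rational. Each of the following tasks can be solved in time $k^kn^{O(\sqrt k\log(n/\varepsilon))}$ times a polynomial in the input length.
\begin{enumerate}[(i)]
\item Given rational weights $c\geq0$, find a multicut whose weight is at most $1+\varepsilon$ times the optimum.
\item Given a rational point $x^*\geq0$, find a valid inequality for $\Mcut(G,S)$ that is violated by $x^*$, or correctly report that $(1+\varepsilon)x^*\in\Mcut(G,S)$.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), put the edges of weight zero into the multicut and delete them. We may assume that the optimum is positive. Try all values $B$ for the largest weight in an optimal multicut. Contract the edges of weight greater than $B$, and discard $B$ if this identifies a terminal pair. Give every other edge the weight $\lceil c_e|E|/(\varepsilon B)\rceil$, delete loops, and merge parallel edges by adding their weights. The new graph is $H$-minor-free and has total weight $O(|E|^2/\varepsilon)$, so Theorem~\ref{thm:main} applies. For the correct $B$, the rounding error is at most $\varepsilon B$, and $B$ is at most the optimum.

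For (ii), run the ellipsoid method~\cite{GLS} on the polyhedron
\[
\{c\geq0:\ c^\T x^*\leq1,\quad c(\delta)\geq1+\varepsilon\text{ for all multicuts }\delta\}.
\]
Suppose a query point satisfies $c\geq0$ and $c^\T x^*\leq1$. Use (i), with $\varepsilon/2$, to find a multicut $\delta$. If $c(\delta)<1+\varepsilon$, we have a separating hyperplane. Otherwise, $c^\T x\geq(1+\varepsilon)/(1+\varepsilon/2)$ is valid for $\Mcut(G,S)$ and violated by $x^*$, and we stop.

If we never stop in this way, the polyhedron is empty. Every valid inequality has nonnegative coefficients. If its right-hand side is positive, scale it to $c^\T x\geq1+\varepsilon$; emptiness then gives $c^\T x^*>1$. So $(1+\varepsilon)x^*$ satisfies all valid inequalities.
\end{proof}

\section{Hard Instances}\label{sec:hard}

One construction shows that Theorem~\ref{thm:main} extends neither to larger classes nor to large weights. The hardness of $3$-apex graphs is known~\cite{DJPSY,HM}; we include part~(ii) to have an explicit proof for three terminals and unit weights.

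\begin{thm}\label{thm:hard}
Let $S$ consist of all three pairs of terminals $s_1,s_2,s_3$.
\begin{enumerate}[(i)]
\item \MC\ with weights in binary is NP-hard on $2$-apex graphs. For infinitely many $n$, there is a $2$-apex graph on $n$ nodes for which $\Mcut(G,S)$ has extension complexity $2^{n^{\Omega(1)}}$.
\item Unweighted \MC\ is NP-hard on $3$-apex graphs.
\end{enumerate}
\end{thm}
\begin{proof}
We reduce from the maximum stable set problem in a plane graph $\Gamma$, which is NP-hard~\cite{GJS}. Replace each edge $uv$ of $\Gamma$ by a path $u=x_0,x_1,x_2,x_3,x_4,v$. Place a node $z_F$ in each face $F$, and let $s_3$ be the node of the outer face. Add two further nodes $s_1,s_2$. We consider labelings with $\ell(s_i)=i$.

The edges of $G$ are given by a sequence of \emph{stages}, each of which is a set of edges with integer weights. The \emph{score} of a stage is the weight of its uncut edges. Let $M$ exceed the total weight of each stage. We multiply the stages by decreasing powers of $M$, ending with $M^0$, and add the weights of repeated edges. A labeling then has minimum cost exactly when it maximizes the sequence of scores lexicographically.

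The first stage consists of the edges $us_1$ and $us_2$ of weight $1$, for all $u\in V(\Gamma)$. It forces $\ell(u)\in\{1,2\}$.

Call a face $F$ \emph{ready} once the stages force $\ell(z_F)=3$. Initially the outer face is ready. We repeatedly choose an untreated edge $uv$ on a ready face $F$, put $(y_1,y_2,y_3)=(s_1,s_2,z_F)$, and append the following stages.

\begin{enumerate}[(a)]
\item For $p=1,2,3,4$, let $(i,j,l)$ be $(1,2,3)$, $(3,1,2)$, $(2,3,1)$, $(1,2,3)$, respectively. Append a stage with the edges
\[
x_{p-1}x_p,\quad x_py_i,\quad x_py_l,\quad x_{p-1}y_j
\qquad\text{of weights }2,\ 2,\ 3,\ 1.
\]
Given $\ell(x_{p-1})\in\{i,j\}$, its score is at most $4$, with equality exactly when $(\ell(x_{p-1}),\ell(x_p))$ is $(i,i)$ or $(j,l)$. These four stages thus leave $\ell(u)$ free and force the labels of $x_0,\dots,x_4$ to be
\[
(1,1,2,2,3)\qquad\text{or}\qquad(2,3,3,1,1).
\]
\item Append a stage with the edges $x_4v$ and $vs_2$ of weight $1$. Its score is $0$ if $\ell(u)=\ell(v)=1$, and $1$ otherwise.
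\item If the face $F'$ on the other side of $uv$ is not ready, append a stage with the edges
\[
z_{F'}x_1,\quad z_{F'}x_2,\quad z_{F'}x_4,\quad us_1
\qquad\text{of weights }2,\ 2,\ 3,\ 1.
\]
For both patterns in (a), the score is $4$ if $\ell(z_{F'})=3$ and at most $3$ otherwise. So $F'$ becomes ready.
\end{enumerate}

Since the dual of $\Gamma$ is connected, every edge is eventually treated. The graph $G-\{s_1,s_2\}$ is planar, because $z_F$ is joined only to nodes on the boundary of $F$. Moreover, $G$ has $O(|V(\Gamma)|)$ nodes. Its optimal labelings correspond exactly to the stable sets $\{u\in V(\Gamma):\ell(u)=1\}$.

All weights are positive. Hence the optimal face of $\Mcut(G,S)$ is the convex hull of the multicuts of these labelings. Its projection to the coordinates $us_2$ with $u\in V(\Gamma)$ is the stable set polytope of $\Gamma$. Avis and Tiwary~\cite{AT} constructed planar graphs on $p$ nodes whose stable set polytopes have extension complexity $2^{p^{\Omega(1)}}$. Passing to faces and projections does not increase extension complexity, so the second statement of~(i) follows.

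Now append a final stage with the edges $us_1$ of weight $1$, for all $u\in V(\Gamma)$. The last digit, in base $M$, of the maximum uncut weight is the stability number of $\Gamma$. The weights have polynomially many bits, which completes the proof of~(i).

For (ii), identify all nodes $z_F$ with $s_3$ and omit (c). The graph is then $3$-apex, and corresponding stages of all edges of $\Gamma$ can be merged. This leaves seven stages, so the weights are polynomially bounded. Replace each edge of weight $w$ by $w$ parallel paths of length two with unit weights. The graph remains $3$-apex, and the optimum does not change.
\end{proof}

Corollary~\ref{cor:dichotomy} follows. If $\mathcal G$ contains all $3$-apex graphs, apply Theorem~\ref{thm:hard}(ii). Otherwise, its members are $H$-minor-free for some $3$-apex graph $H$, and Theorem~\ref{thm:main} applies with $W=n^2$.

\section{Conclusion and Open Problems}

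Unless NP can be solved in quasi-polynomial time, \MC\ with a fixed number $k\geq3$ of terminals is strongly NP-hard on a minor-closed class exactly when the class contains all $3$-apex graphs. On all other minor-closed classes, one can optimize and separate over the multicut dominant to inverse polynomial precision in quasi-polynomial time.

Two questions remain open. First, is the unweighted three-terminal problem polynomial on $K_7$-minor-free graphs? Our algorithm spends $O(\log n)$ bits on each of the $O(\log W)$ segments of a root path, and we do not know whether so many are needed.

Second, the family $\mathcal Q$ depends on the weights, so our method does not yield one linear program for all objective functions. For $2$-apex graphs with three terminals, is there a relaxation of extension complexity $2^{\mathrm{polylog}(n/\varepsilon)}$ that approximates $\Mcut(G,S)$ within a factor $1+\varepsilon$? By Theorem~\ref{thm:hard}(i), an exact formulation of quasi-polynomial size does not exist.

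\end{document}
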